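# A SHORT PATHWISE PROOF THAT TRACK-AND-CERTIFY IS COST-OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before changing how language models are served, an operator pays for evaluations until one configuration can be certified as best. Anonymous (2027) prove that their TRACK-AND-CERTIFY procedure does this with error probability at most $\delta$ and expected cost asymptotic to $C^\star(\theta)\log(1/\delta)$. We give a simpler proof for the same procedure under the same assumptions. Its only probabilistic tool is Ville's inequality, which the error guarantee already requires. That inequality confines every log-likelihood ratio to a linear envelope around its accumulated information. Counting rounds inside the envelope then bounds the cost from both sides on each sample path. The argument needs no law of large numbers, convergence of sampling proportions, or uniform integrability. It also yields a stronger conclusion: the cost is within $O(\sqrt{\log(1/\delta)})$ of $C^\star(\theta)\log(1/\delta)$ in $L^1$.

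## 1 INTRODUCTION

Choosing between an incumbent model, a replacement, and a cascade requires evidence, and different evaluations supply that evidence at different prices. Anonymous (2027) model this choice as fixed-confidence identification over a finite class of environments. Their main result (Theorem 2 there) states that TRACK-AND-CERTIFY is $\delta$-correct and that its expected cost, divided by $\log(1/\delta)$, converges to the value $C^\star(\theta)$ of a linear program.

Their proof analyzes the procedure twice. The first pass establishes almost-sure limits for the estimate, the sampling proportions, the test statistic, and the stopping time. The second pass develops tail bounds and uniform integrability to carry these limits over to expectations. *Can the cost be read directly from a single run instead?*

Two features of the procedure make this possible. First, it tracks only when every action has already been sampled often, so it can track a wrong estimate only early in the run. Second, on the last round at which it tracks the right estimate, it has not yet stopped. Some alternative therefore still has evidence below the threshold, and this caps the cost spent so far. Both observations rest on the same comparison between observed evidence and accumulated information.

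This paper contributes the following:

- **A simpler proof at full strength.** One envelope lemma and one deterministic counting argument give the limit of the expected cost. No result of the source paper is used, including its lower bound.
- **A finite-confidence remainder.** The same argument bounds $\mathbb E_\theta|C_\tau-C^\star(\theta)\log(1/\delta)|$ for every $\delta\in(0,1)$.

## 2 RELATED WORK

**Controlled sensing.** Chernoff (1959) introduced sampling from the optimal design of the current maximum-likelihood estimate. His analysis controls the time after which that estimate stays correct. Nitinawarat et al. (2013) add sparse exploration, and Nitinawarat and Veeravalli (2015) allow unequal costs. The closest cost accounting to ours is that of Vershinin et al. (2025), who count the rounds with a wrong estimate for a randomized Chernoff rule. They combine this count with a martingale strong law, an overshoot bound, and a separate exponential tail estimate. We also count such rounds, but one envelope takes the place of those three tools.

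**Tracking in pure exploration.** Forced exploration with direct tracking comes from Garivier and Kaufmann (2016). We borrow their observation that an upper bound on all counts gives a lower bound, because the tracking errors sum to zero. Finite-confidence analyses typically sum the failure probabilities of a sequence of concentration events (Degenne et al., 2019; Poiani et al., 2025). Lin et al. (2026) do this for finitely many hypotheses, using a tracking lemma, a stabilization time, and martingale concentration. Their remainder has order $\sqrt{\log(1/\delta)\log\log(1/\delta)}$. Degenne and Serré (2026) obtain optimal rates in far more general models. All of these results concern procedures other than the one studied here.

**Time-uniform deviation bounds.** Qin et al. (2017) analyze a top-two rule by absorbing all noise into a light-tailed random variable and then arguing deterministically. We adopt that strategy with a linear envelope on log-likelihood ratios. The tail bound for the envelope is a classical line-crossing inequality (see Howard et al., 2020), and the error guarantee is the likelihood-ratio argument of Wald (1945). We prove both and claim neither as new. Our contribution is the short deterministic route from the envelope to the cost.

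## 3 CERTIFICATION WITH COSTLY EVALUATION

### 3.1 ENVIRONMENTS AND EVALUATION ACTIONS

We work in the model of Anonymous (2027). There are finite sets $\Theta$ of environments, $\Pi$ of configurations, and $\mathcal Z$ of actions, with $K=|\mathcal Z|$. Environment $\vartheta$ has a nonempty set $\Pi^\star(\vartheta)$ of optimal configurations and a fixed representative $\pi^\circ(\vartheta)\in\Pi^\star(\vartheta)$. We take $|\Theta|\ge2$, since otherwise the procedure returns the right answer at no cost.

Action $z$ has a known cost $h_z>0$. In round $t$, an action $Z_t$ is chosen from the past observations. Given the past, the observation $O_t$ has mass function $p_\theta^{Z_t}$, where $\theta$ is the true environment. Two assumptions hold throughout:

- **Common finite support.** For each $z$, the functions $p^z_\vartheta$, $\vartheta\in\Theta$, are positive on the same finite alphabet.
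- **Global identifiability.** For any $\vartheta\ne\lambda$, some $z$ has $p^z_\vartheta\ne p^z_\lambda$.

Let $N_z(t)$ be the number of uses of $z$ in rounds $1,\dots,t$. The cost and log-likelihood are

$$C_t=\sum_z h_zN_z(t),\qquad \ell_t(\vartheta)=\sum_{s\le t}\log p_\vartheta^{Z_s}(O_s).$$

A procedure is *$\delta$-correct* if, under every $\theta$, its output lies outside $\Pi^\star(\theta)$ with probability at most $\delta$.

### 3.2 THE CHARACTERISTIC COST

Put $\mathrm{Alt}(\vartheta)=\{\lambda:\pi^\circ(\vartheta)\notin\Pi^\star(\lambda)\}$ and $d_z(\vartheta,\lambda)=D_{\mathrm{KL}}(p^z_\vartheta\|p^z_\lambda)$. The characteristic cost is

$$C^\star(\vartheta)=\min_{n\ge0}\Big\{\sum_zh_zn_z:\ \sum_zn_zd_z(\vartheta,\lambda)\ge1\ \text{ for all }\lambda\in\mathrm{Alt}(\vartheta)\Big\}.\tag{1}$$

Identifiability makes this program feasible, and positive costs ensure that the minimum is attained. If $\mathrm{Alt}(\vartheta)$ is empty, then $C^\star(\vartheta)=0$. Otherwise, let $\alpha(\vartheta)$ be a fixed optimizer, rescaled to sum to one. The source takes the optimizer of least Euclidean norm, but any choice will do.

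An optimizer costs exactly $C^\star(\vartheta)$ and gives at least one unit of information against each alternative. Rescaling therefore gives

$$\sum_z\alpha_z(\vartheta)\big[h_z-C^\star(\vartheta)\,d_z(\vartheta,\lambda)\big]\le0\qquad\text{for all }\lambda\in\mathrm{Alt}(\vartheta).\tag{2}$$

### 3.3 TRACK-AND-CERTIFY

Fix $\delta\in(0,1)$ and set $\beta=\log((|\Theta|-1)/\delta)>0$. Let $\widehat\theta_t$ maximize $\ell_t$, with ties broken in a fixed order. Each round $s$ is of one of two kinds:

- **Forced.** If some $z$ has $N_z(s-1)<\sqrt s/K$, play any such action.
- **Tracking.** Otherwise, play an action maximizing the deficit $\alpha_z(\widehat\theta_{s-1})\,s-N_z(s-1)$.

The procedure returns $\widehat\pi=\pi^\circ(\widehat\theta_\tau)$ at time

$$\tau=\inf\big\{t\ge0:\ \ell_t(\widehat\theta_t)-\ell_t(\lambda)\ge\beta\ \text{ for all }\lambda\in\mathrm{Alt}(\widehat\theta_t)\big\}.\tag{3}$$

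This is Algorithm 1 of the source. Its separate exit for an empty alternative set is the case in which the condition in (3) holds vacuously.

## 4 EVIDENCE AND INFORMATION

Fix the true environment $\theta$, and abbreviate $C^\star=C^\star(\theta)$ and $d_z(\lambda)=d_z(\theta,\lambda)$. The letter $c$ denotes a finite constant that may change from line to line. It depends only on the problem instance, and never on $\delta$, $\varepsilon$, $t$, or the sample path.

The *evidence* and the *information* against $\lambda$ are

$$L_t(\lambda)=\ell_t(\theta)-\ell_t(\lambda),\qquad A_t(\lambda)=\sum_zN_z(t)\,d_z(\lambda)\ge0.$$

For $\varepsilon\in(0,1/2]$, define

$$W_\varepsilon=\sup\big\{|L_t(\lambda)-A_t(\lambda)|-\varepsilon A_t(\lambda):\ \lambda\in\Theta,\ t\text{ an integer},\ 0\le t\le\tau\big\}.$$

Taking $t=0$ shows that $W_\varepsilon\ge0$. By definition, for all such $\lambda$ and $t$,

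$$(1-\varepsilon)A_t(\lambda)-W_\varepsilon\ \le\ L_t(\lambda)\ \le\ (1+\varepsilon)A_t(\lambda)+W_\varepsilon.\tag{4}$$

**Lemma 1 (Linear envelope).** *For every $\varepsilon\in(0,1/2]$, $\ \mathbb E_\theta[W_\varepsilon^2]\le c/\varepsilon^2$.*

Evidence thus matches information throughout the run, up to a relative error $\varepsilon$ and an offset whose second moment is bounded uniformly in $\delta$. Appendix A contains the proof.

## 5 COST-OPTIMAL CERTIFICATION

### 5.1 A PATHWISE COST BOUND

The next statement is deterministic. It follows from (4) and the rules of the procedure.

**Proposition 1 (Cost of a single run).** *Let $\varepsilon\in(0,1/2]$ and*

$$R=\varepsilon\beta+\varepsilon^{-1}+W_\varepsilon+W_{1/2}^2.$$

*On every path with $R<\infty$, the procedure stops and*

$$C_\tau\le C^\star\beta+cR.$$

*If $\theta$ has a unique optimal configuration, then also $C_\tau\ge C^\star\beta-cR$.*

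The upper bound comes from the last round that tracks the true environment. The lower bound comes from inserting the final counts into (1). They are proved in Appendices B.1 and B.2.

### 5.2 CORRECTNESS AND INSTANCE OPTIMALITY

Taking expectations in Proposition 1 gives the cost statement of the main theorem.

**Theorem 1 (Correctness and instance optimality).** *For every $\delta\in(0,1)$,* TRACK-AND-CERTIFY *stops almost surely in every environment and is $\delta$-correct. If $\theta$ has a unique optimal configuration, then*

$$\mathbb E_\theta\big|C_\tau-C^\star(\theta)\log(1/\delta)\big|\le c\sqrt{1+\log(1/\delta)}.\tag{5}$$

*In particular,*

$$\lim_{\delta\downarrow0}\frac{\mathbb E_\theta[C_\tau]}{\log(1/\delta)}=C^\star(\theta).\tag{6}$$

Correctness and (6) together are Theorem 2 of Anonymous (2027), and (5) strengthens it. Appendix B.3 completes the proof.

## 6 COMPARISON OF THE PROOFS

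Table 1 lists what replaces each part of the original argument. The main saving is that wrong estimates and delayed stopping are controlled by the same inequality (4). The source treats these with separate probabilistic estimates, as do Vershinin et al. (2025) and Lin et al. (2026).

Table 1: **Ingredients of the two proofs.**

| Task | Anonymous (2027) | This paper |
|---|---|---|
| Error probability | Ville's inequality | The same argument |
| Exploration | Lower bound on every count at all times | The definition of a tracking round |
| Wrong estimates | Strong law, Hellinger bound, tail of a stabilization time | Envelope (4) |
| Allocation | Induction on the total deficit | Last correctly tracked use of each action |
| Growth of evidence | Strong law and Azuma–Hoeffding | Envelope (4) |
| Expected cost | Almost-sure limits, a split at $t^{2/3}$, uniform integrability | Expectation of one pathwise inequality |

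## 7 CONCLUSION AND LIMITATIONS

The guarantee for TRACK-AND-CERTIFY follows from Ville's inequality and a count of rounds, with a square-root remainder as a by-product. As in the original theorem, the environment class is finite, observations are stationary, and costs are known. The constant in (5) depends on the smallest positive divergence and has not been optimized. The source's lower bound for arbitrary procedures (its Theorem 1) is a separate change-of-measure statement, which we neither use nor reprove.

## A SUPPLEMENTARY MATERIAL FOR SECTION 4

We use one external result.

**Ville's inequality (Ville, 1939).** *If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\exists t:M_t\ge a)\le1/a$ for every $a>0$.*

Let $d_0$ be the smallest positive value among the $d_z(\lambda)$. It exists by identifiability and finiteness.

*Proof of Lemma 1.* Let $b=3\max_{z,\lambda,o}|\log(p^z_\theta(o)/p^z_\lambda(o))|$, so that $b\ge d_0$, and put $\gamma=\varepsilon d_0/b^2$. Fix $\lambda$ and a sign, and consider

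$$S_t=\pm\big(L_t(\lambda)-A_t(\lambda)\big)-\varepsilon A_t(\lambda).$$

Condition on the past and let $z$ be the next action. The next increment $Y$ of $S$ satisfies $|Y|\le b$ and has mean $-\varepsilon d_z(\lambda)$. If $d_z(\lambda)=0$, then $p^z_\theta=p^z_\lambda$ and $Y=0$. Otherwise, since $|\gamma Y|\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$,

$$\mathbb E_\theta[e^{\gamma Y}\mid\text{past}]\le1-\gamma\varepsilon d_0+\gamma^2b^2=1.$$

Hence $\exp(\gamma S_{t\wedge\tau})$ is a nonnegative supermartingale starting at one. Applying Ville's inequality for each $\lambda$ and each sign gives $\mathbb P_\theta(W_\varepsilon>x)\le2|\Theta|e^{-\gamma x}$ for $x\ge0$. Integrating against $2x\,dx$ gives $\mathbb E_\theta[W_\varepsilon^2]\le4|\Theta|/\gamma^2$. □

## B SUPPLEMENTARY MATERIAL FOR SECTION 5

### B.1 PROOF OF THE UPPER BOUND IN PROPOSITION 1

Fix an integer $t\le\tau$. Call round $s$ *regular* if it is a tracking round and $\widehat\theta_{s-1}=\theta$. Let $B$ be the number of irregular rounds among $1,\dots,t$.

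**Few rounds are irregular.** Each forced use of $z$ up to time $t$ increases a count that was below $\sqrt t/K$. So there are at most $\sqrt t/K+1$ forced uses of each action.

Now let $s$ be a tracking round with $\widehat\theta_{s-1}=\lambda\ne\theta$. Every count $N_z(s-1)$ is at least $\sqrt s/K$, so identifiability gives $A_{s-1}(\lambda)\ge d_0\sqrt s/K$. On the other hand $L_{s-1}(\lambda)\le0$, so (4) with $\varepsilon=1/2$ gives $A_{s-1}(\lambda)\le2W_{1/2}$. Thus $s\le(2KW_{1/2}/d_0)^2$. Adding the two kinds of irregular round,

$$B\le\sqrt t+K+(2KW_{1/2}/d_0)^2.\tag{7}$$

**The last regular round bounds the cost.** We claim that

$$C_t\le C^\star\,\frac{\beta+W_\varepsilon}{1-\varepsilon}+c(1+B).\tag{8}$$

If no round up to $t$ is regular, then $t=B$ and (8) is immediate. Otherwise, let $u+1\le t$ be the last regular round, so that $t-u\le1+B$. At time $u$ the estimate was $\theta$ and the procedure did not stop. By (3), some $\lambda\in\mathrm{Alt}(\theta)$ has $L_u(\lambda)<\beta$, and (4) gives

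$$A_u(\lambda)\le\frac{\beta+W_\varepsilon}{1-\varepsilon}.\tag{9}$$

Write $\alpha=\alpha(\theta)$. In a regular round $s$ the deficits sum to one, so the chosen action $z$ has a positive deficit and $N_z(s)\le\alpha_zs+1$. Apply this to the last regular use of $z$ up to time $u$, if there is one. At most $B$ uses of $z$ up to time $u$ remain uncounted, so

$$N_z(u)-\alpha_zu\le1+B\qquad\text{for every }z.$$

These $K$ differences sum to zero, so each has absolute value at most $K(1+B)$. By (2),

$$\begin{aligned}C_u-C^\star A_u(\lambda)&=\sum_zN_z(u)\big[h_z-C^\star d_z(\lambda)\big]\\&\le\sum_z\big(N_z(u)-\alpha_zu\big)\big[h_z-C^\star d_z(\lambda)\big]\le c(1+B).\end{aligned}$$

Together with (9) and $C_t-C_u\le(1+B)\max_zh_z$, this proves (8).

**Absorbing the square root.** Substitute (7) into (8). Since $C_t\ge t\,h_{\min}$ with $h_{\min}=\min_zh_z$, the resulting term $c\sqrt t$ is at most $\varepsilon C_t+c^2/(4\varepsilon h_{\min})$. Moving $\varepsilon C_t$ to the left gives

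$$C_t\le C^\star\,\frac{\beta+W_\varepsilon}{(1-\varepsilon)^2}+c\big(\varepsilon^{-1}+W_{1/2}^2\big)\le C^\star\beta+cR,$$

where we used $(1-\varepsilon)^{-2}\le1+6\varepsilon$ on $[0,1/2]$. This holds for every integer $t\le\tau$, and the right side does not depend on $t$. Since $C_t\ge t\,h_{\min}$, the time $\tau$ is finite, and we may take $t=\tau$. □

### B.2 PROOF OF THE LOWER BOUND IN PROPOSITION 1

Write $W=W_\varepsilon$. By (4), $L_\tau(\vartheta)\ge-W$ for every $\vartheta\in\Theta$.

Fix $\lambda\in\mathrm{Alt}(\theta)$. Since $\theta$ has a unique optimum, no configuration is optimal for both $\theta$ and $\lambda$. Some $\eta\in\{\theta,\lambda\}$ therefore belongs to $\mathrm{Alt}(\widehat\theta_\tau)$, and (3) gives

$$L_\tau(\eta)\ge\beta+L_\tau(\widehat\theta_\tau)\ge\beta-W.$$

If $\eta=\lambda$, this gives $L_\tau(\lambda)\ge\beta-2W$. If $\eta=\theta$, it says that $\beta\le W$, and again $L_\tau(\lambda)\ge-W\ge\beta-2W$. By (4),

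$$A_\tau(\lambda)\ge a:=\frac{\beta-3W}{1+\varepsilon}\qquad\text{for all }\lambda\in\mathrm{Alt}(\theta).$$

If $a>0$, the vector $(N_z(\tau)/a)_z$ is feasible in (1), so $C_\tau\ge C^\star a$. The same inequality is trivial if $a\le0$. Finally, $a\ge\beta-\varepsilon\beta-3W\ge\beta-3R$. □

### B.3 PROOF OF THEOREM 1

**Correctness.** Let $\theta$ be any environment. By Lemma 1, $R$ is almost surely finite, so the procedure stops by Proposition 1. A wrong output means that $\theta\in\mathrm{Alt}(\widehat\theta_\tau)$. In that case $\widehat\theta_\tau\ne\theta$, and (3) gives $-L_\tau(\widehat\theta_\tau)\ge\beta$.

For each $\lambda\ne\theta$, the likelihood ratio $\exp(-L_{t\wedge\tau}(\lambda))$ is a nonnegative martingale starting at one. By Ville's inequality, it reaches $e^\beta$ with probability at most $e^{-\beta}$. The error probability is therefore at most $(|\Theta|-1)e^{-\beta}=\delta$.

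**Cost.** Suppose that $\theta$ has a unique optimum. Lemma 1 gives $\mathbb E_\theta[W_\varepsilon]\le c/\varepsilon$ and $\mathbb E_\theta[W_{1/2}^2]\le c$. By Proposition 1,

$$\mathbb E_\theta|C_\tau-C^\star\beta|\le c\,\mathbb E_\theta[R]\le c\big(\varepsilon\beta+\varepsilon^{-1}\big).$$

Choose $\varepsilon=(4+\beta)^{-1/2}$. Since $\beta=\log(1/\delta)+\log(|\Theta|-1)$, this proves (5). Dividing by $\log(1/\delta)$ and letting $\delta\downarrow0$ proves (6). □
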